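# Few Examples per Task, Many at Deployment: A Square-Root Law for Multi-Objective Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

This paper determines how many examples per task are needed to evaluate and tune a learner that will later be trained on $N$ examples. We treat losses in $[0,1]$ and learners that, for each prediction, read their training set through adaptive modular sums and rank queries costing $B\ge\log_2N$ bits in total. These include nearest-neighbor voting and fixed-precision full-batch gradient methods. Let $u=B+\ln(1/\epsilon)$.

First, consider a finite family $\Theta$ of such learners and $k$ objectives. From $m$ arbitrary tasks with $n\le N$ examples each, all expected losses can be estimated within $\epsilon$, with probability $1-\delta$, whenever $n\min\{n,\ln m_*\}\ge CNu$. Here $m_*=m/\ln(2k|\Theta|/\delta)$. Second, the condition is sharp up to constants. If $\epsilon$ is small, $n\le cN$ and $n\min\{n,\ln m\}\le cNu$, there are two such learners between which no procedure can reliably choose. Thus, for $u\le N$, additional tasks lower the worst-case number of examples per task only logarithmically, down to a floor of order $\sqrt{Nu}$. Finally, for binary nearest-neighbor voting, $O(\sqrt{N\log(N/\epsilon)})$ examples per task and sufficiently many tasks give the tradeoffs over all feature weights, numbers of neighbors and vote thresholds. The results are statistical; we do not claim efficient algorithms.

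## 1 Introduction

In multi-task learning, the tasks share a parameter, such as a distance function, and a single-task learner does the rest. Bagherjeiran [2] proposed to judge the shared parameter by several conflicting objectives and to learn the whole tradeoff surface. The motivation, inherited from Baxter [3], is that more tasks should mean fewer examples per task.

Existing bounds justify this for the shared parameter, whose cost is divided among the tasks. They leave the sample size of the single-task learner where it was. Suppose that this learner will be trained on $N$ examples, while each available task has only $n\ll N$. The best parameter at size $n$ may be poor at size $N$, and we cannot run the learner at size $N$ even once. Can a large number of small tasks reveal its tradeoff surface?

For unrestricted learners they cannot. We show that for a broad class of learners they can, even when $n$ is close to $\sqrt N$. The relevant property of a learner is the number of bits of aggregate information that it extracts from its training set. No assumption is made on the tasks or on their similarity.

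| Symbol | Description |
|---|---|
| $k$, $m$, $q$ | Numbers of objectives, tasks and attributes |
| $n$ | Examples available in each task |
| $N\ge2$ | Examples on which the learner will be trained |
| $B$ | Bits read from the training set for one prediction |
| $T_t$, $X^t$ | Task $t$, a distribution on $\mathcal Z$, and its dataset |
| $\theta\in\Theta$ | Shared parameter |
| $C$, $c$ | Positive absolute constants, which may differ between statements |

Table 1.1: Notation.

### 1.1 Goals

We want the rate at which tasks can be exchanged for examples per task, and the point at which the exchange stops. The answer should hold for a whole class of learners, including versions of the two used in [2], nearest neighbors and support vector machines.

### 1.2 Contributions

- **Evaluation from few examples.** For $B\ge\log_2N$, the mean of any $B$-bit statistic of $N$ examples has an estimator with bias at most $\epsilon$ that uses $O(\sqrt{N(B+\ln(1/\epsilon))})$ examples (Theorem 2.1).
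- **Sample complexity.** We give upper and lower bounds that match up to constants in $N$, $m$, $B$ and $\epsilon$. They match in the worst case over pairs of $B$-bit learners, for small $\epsilon$ and $m\ge C/\epsilon^2$ (Theorems 2.2 and 2.3, Corollary 2.4).
- **Distance function learning.** For binary labels, the upper bound holds uniformly over a continuum of feature weights, with no dependence on the number of neighbors (Theorem 3.1).

### 1.3 Road Map

The rest of this section gives an example and the definitions. Section 2 states and proves the sample complexity results, and Section 3 applies them. Section 4 discusses related work, and Section 5 lists the limitations.

### 1.4 Example

A retailer will recommend products to long-standing customers, each with $N$ rated products, by a nearest-neighbor vote. It must fix the feature weights, the number of neighbors and the vote threshold, balancing wasted advertisements against lost sales. Its only data are short surveys of many people from the same population. Our results say that surveys of length about $\sqrt{N\log N}$ suffice if enough people answer. Surveys much shorter than $\sqrt N$ can fail however many people answer.

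### 1.5 Learning Framework

Each example carries an independent uniform tag in $[0,1]$, which we regard as part of the example. Tags break ties and supply any randomness. All maps are assumed measurable.

(1.1) **Definition**: A function $f:\mathcal Z^N\to[0,1]$ is a *$B$-bit statistic* if it can be computed from the answers to queries of the following two kinds, at total cost at most $B$.

- A *sum query* with modulus $M$ specifies $\psi:\mathcal Z\to\mathbb Z_M$ and receives $\sum_j\psi(z_j)\bmod M$. It costs $\log_2M$.
- A *rank query* specifies a score $\rho:\mathcal Z\to\mathbb R$ and a rank $r\le N$. It receives the whole example with the $r$th smallest score, ties being broken by tags. It costs $\log_2N$.

The kinds of the queries and their moduli are fixed in advance. The choices of $\psi$, $\rho$ and $r$ may depend arbitrarily on earlier answers.

(1.2) **Definition**: Let $l_i(\theta;z_0,z_1,\dots,z_N)\in[0,1]$ be the $i$th loss on the test example $z_0$ of learner $\theta$ trained on $z_1,\dots,z_N$. The learner is a *$B$-bit learner* if each $l_i(\theta;z_0,\cdot)$ is a $B$-bit statistic. The queries may depend on $z_0$. The *expected loss* is the vector $L(\theta)$ with components
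$$L_i(\theta)=\frac1m\sum_{t=1}^m\mathrm E_{z_0,\dots,z_N\sim T_t}\,l_i(\theta;z_0,\dots,z_N).$$

As in [2], the tasks $T_1,\dots,T_m$ are fixed. We observe independent datasets $X^t\sim T_t^n$.

(1.3) **Definition**: An estimate $\hat L$ is *$\epsilon$-accurate* if $|\hat L_i(\theta)-L_i(\theta)|\le\epsilon$ for all $i$ and $\theta$.

Such an estimate solves the multi-objective problem. The region $\{y:y\ge L(\theta)\text{ for some }\theta\}$, whose lower boundary is the tradeoff surface, lies within Hausdorff distance $\epsilon$ of its estimated counterpart in the maximum norm. Also, if $\hat L$ takes finitely many values, then for every $\theta$ some $\hat\theta$ that is efficient for $\hat L$ satisfies $L(\hat\theta)\le L(\theta)+2\epsilon$ in all components. To see this, choose an efficient $\hat\theta$ with $\hat L(\hat\theta)\le\hat L(\theta)$; compare [16].

## 2 Theory

### 2.1 Sample Complexity Results

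Throughout this section,
$$B\ge\log_2N,\qquad 0<\epsilon<1,\qquad u=B+\ln(1/\epsilon).$$

#### 2.1.1 Upper Bounds

The first theorem concerns one task. Its estimator has small bias but a large range. Averaging over tasks then controls the variance.

(2.1) **Theorem**: Let $f$ be a $B$-bit statistic of $N$ examples, and let $C\sqrt{Nu}\le n\le N$. There is $h:\mathcal Z^n\to\mathbb R$ with $|h|\le\exp(CNu/n)$ such that, for every task $P$,
$$\left|\mathrm E_{P^n}h-\mathrm E_{P^N}f\right|\le\epsilon .$$

Proof: See Section 2.2.4.

(2.2) **Theorem**: Let $\Theta$ be a finite family of $B$-bit learners with $k$ objectives. Let $0<\delta<1$ and $m_*=m/\ln(2k|\Theta|/\delta)$. If $n\le N$ and
$$n\min\{n,\ln m_*\}\ge CNu,$$
then there is an estimate that, for all tasks $T_1,\dots,T_m$, is $\epsilon$-accurate with probability at least $1-\delta$.

Proof: See Section 2.2.4.

When $n>N$ no extrapolation is needed. Running the learner once on each task is $\epsilon$-accurate with probability $1-\delta$ as soon as $m_*\ge1/(2\epsilon^2)$.

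#### 2.1.2 Lower Bounds

Call a pair of learners with one objective *$\epsilon$-hard* if every procedure for choosing between them fails on some sequence of $m$ tasks. Failure means that, with probability greater than $1/3$, the chosen learner has expected loss more than $\epsilon$ above that of the other.

(2.3) **Theorem**: There are absolute constants $c,\epsilon_0>0$ such that the following hold for $\epsilon\le\epsilon_0$ and $1\le n\le cN$, with the classification error as the objective.

(a) If $n\min\{n,\ln m\}\le cN\ln(1/\epsilon)$, there is an $\epsilon$-hard pair of 1-nearest-neighbor learners. They use two weighted $L_1$ distances on $O(\log(N/\epsilon))$ attributes.

(b) If $n\min\{n,\ln m\}\le cNB$, there is an $\epsilon$-hard pair of $B$-bit learners.

Proof: See Section 2.2.5.

(2.4) **Corollary**: Let $\epsilon\le\epsilon_0$ and $m\ge C/\epsilon^2$. Let $n^*$ be the least $n\ge1$ for which no pair of $B$-bit learners is $\epsilon$-hard. Up to absolute constant factors,
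$$n^*\asymp\min\left\{N,\ \sqrt{Nu}+\frac{Nu}{\ln m}\right\}.$$

Proof: For the upper bound, apply Theorem 2.2 or the remark after it, with accuracy $\epsilon/2$, $k=1$, $|\Theta|=2$ and $\delta=1/3$. For the lower bound, suppose that $n$ is a sufficiently small multiple of the right-hand side. Then $n\le cN$ and $n\min\{n,\ln m\}\le cNu/2$, so one part of Theorem 2.3 applies. The 1-nearest-neighbor rule is a $B$-bit learner because it makes one rank query. □

### 2.2 Proof of Theorems

Fourier inversion writes the mean of a $B$-bit statistic as a combination of powers $(\mathrm E\zeta)^{N'}$, where $\zeta$ is a random point of the unit disc and $N'\le N$. The total weight is at most $2^B$. We therefore need to estimate one such power with exponentially small bias. Section 2.2.3 reduces this to a problem with $O(\log N)$ outcomes, which Section 2.2.2 solves.

We allow estimators to use auxiliary randomness. Averaging over it makes them deterministic without changing their mean or enlarging their bound.

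#### 2.2.1 Background

We use three standard facts.

**Heat kernel.** For bounded $\Psi:\mathbb R^{2d}\to\mathbb C$ and $\mathrm{Re}\,t>0$, let $H_t\Psi$ be the convolution of $\Psi$ with $(2\pi t)^{-d}e^{-\|y\|^2/(2t)}$. It is analytic in $t$, and $H_sH_t=H_{s+t}$. Integrating the modulus of the kernel gives
$$\|H_t\Psi\|_\infty\le(|t|/\mathrm{Re}\,t)^d\,\|\Psi\|_\infty .$$

**Noncentral chi-square.** If $Z$ is standard normal in $\mathbb R^2$, then $\|a+Z\|^2$ has the law of $\chi^2_{2+2X}$, where $X$ is Poisson with mean $\|a\|^2/2$.

**Codes.** For all large $J$, there is a linear code $\mathcal C\subset\{0,1\}^J$ with $|\mathcal C|\le2^{J/2}$ such that any set of at most $J/10$ coordinates of a uniform codeword is uniformly distributed. This is the Gilbert–Varshamov bound applied to the dual code.

#### 2.2.2 Finitely Many Outcomes

(2.5) **Lemma**: Let $1\le n\le N$ and $v\ge d\ge1$. Let $g:\{1,\dots,d\}^N\to\mathbb C$ satisfy $|g|\le1$. There is $h:\{1,\dots,d\}^n\to\mathbb C$ with $|h|\le\Lambda=\exp(384Nv/n)$ such that, for every distribution $p$ on $\{1,\dots,d\}$,
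$$\left|\mathrm E_{p^n}h-\mathrm E_{p^N}g\right|\le e^{-v}+\Lambda e^{-n}.$$

Proof: *Step 1: an entire extension.* Let $G(p)=\sum_yg(y)\prod_jp_{y_j}$, a polynomial in $p$. For $\xi\in\mathbb C^{2d}$ put $\pi_\ell(\xi)=\xi_{2\ell-1}^2+\xi_{2\ell}^2$ and
$$\Psi(\xi)=G(\pi(\xi))\exp\Big(N-N\sum_\ell\pi_\ell(\xi)\Big).$$
Fix a real $\xi$ with $\pi(\xi)=p$. Our target is $G(p)=\Psi(\xi)$. For real vectors $a$ and $b$, the inequality $x\le e^{x-1}$ gives
$$|\Psi(a+ib)|\le(\|a\|^2+\|b\|^2)^Ne^{N-N\|a\|^2+N\|b\|^2}\le e^{2N\|b\|^2}.$$

Let $\sigma=1/(8N)$, and let $Z,Z'$ be independent standard normal vectors in $\mathbb R^{2d}$. Define $\Psi_0(a)=\mathrm E\,\Psi(a+i\sqrt\sigma Z)$. Then
$$|\Psi_0|\le\mathrm E\,e^{\|Z\|^2/4}=2^d.$$
The law of $Z'+iZ$ is invariant under multiplication by complex numbers of modulus one. The mean value property therefore gives
$$H_\sigma\Psi_0(\xi)=\mathrm E\,\Psi\big(\xi+\sqrt\sigma(Z'+iZ)\big)=\Psi(\xi).$$

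*Step 2: deconvolution.* Put $s=4/n$, so that $s\ge32\sigma$. Define
$$F(t)=H_t\Psi_0(\xi),\qquad \kappa(t)=\frac{e^{6v(t-\sigma)/\sigma}\,(\sigma/t)^{d+1}}{t-\sigma}.$$
On the strip $\sigma/2\le\mathrm{Re}\,t\le2s$, the product $F\kappa$ is $O(|t|^{-2})$ at infinity. Its only pole is at $\sigma$, with residue $F(\sigma)=G(p)$. Hence, with both lines oriented upward,
$$G(p)=\frac1{2\pi i}\int_{\mathrm{Re}\,t=2s}F\kappa\,dt-\frac1{2\pi i}\int_{\mathrm{Re}\,t=\sigma/2}F\kappa\,dt .$$

On the left line, $|t-\sigma|=|t|$ and $|F(t)|\le(4|t|/\sigma)^d$. Thus $|F\kappa|\le4^de^{-3v}\sigma/|t|^2$, and the second term has modulus at most $4^de^{-3v}\le e^{-v}$.

The first term equals $H_sW(\xi)$, where
$$W=\frac1{2\pi i}\int_{\mathrm{Re}\,t=2s}\kappa(t)\,H_{t-s}\Psi_0\,dt .$$
The function $W$ does not depend on $p$. On this line, $\|H_{t-s}\Psi_0\|_\infty\le(2|t|/s)^d$ and $|t-\sigma|\ge|t|/2$. Therefore
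$$\|W\|_\infty\le e^{12vs/\sigma}\,(2\sigma/s)^d\,\frac{\sigma}{2s}\le\Lambda .$$

*Step 3: simulating the Gaussian observation.* We have $H_sW(\xi)=\mathrm E\,W(\xi+\sqrt sZ)$. The functions $\Psi$, $\Psi_0$ and $W$ are invariant under rotations of each coordinate plane, so $W$ depends on its argument only through $\pi$. The variables $\pi_\ell(\xi+\sqrt sZ)$ are independent with laws $s\chi^2_{2+2X_\ell}$, where $X_\ell$ is Poisson with mean $p_\ell/(2s)=np_\ell/8$.

These $X_\ell$ are exactly the outcome counts in a sample from $p$ whose size $\nu$ is Poisson with mean $n/8$. The estimator draws $\nu$. If $\nu\le n$, it counts the outcomes among the first $\nu$ examples, draws the chi-square variables and evaluates $W$. Otherwise it returns $0$. Since $\Pr(\nu>n)\le(e/8)^n\le e^{-n}$, this adds at most $\Lambda e^{-n}$ to the bias. □

#### 2.2.3 Powers of a Mean

Let $\mathbb D$ be the closed unit disc. The power $x^N$ has no low-degree polynomial approximation on $\mathbb D$, because it winds $N$ times on the boundary. However, $(\mathrm E\zeta)^N$ is negligible unless $\zeta$ is concentrated near one point of the circle. A few examples locate that point, and we round $\zeta$ to a grid that is fine only there.

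(2.20) is not needed elsewhere, so we state the result for distributions on $\mathbb D$ directly.

(2.6) **Lemma**: There is an absolute constant $C_1$ with the following property. Let $1\le N'\le N$, $v\ge\ln N$ and $C_1\sqrt{Nv}\le n\le N$. There is $h:\mathbb D^n\to\mathbb C$ with $|h|\le\exp(C_1Nv/n)$ such that, for independent copies $\zeta_j$ of any random $\zeta\in\mathbb D$,
$$\left|\mathrm E\,h(\zeta_1,\dots,\zeta_n)-(\mathrm E\zeta)^{N'}\right|\le e^{-v}.$$

Proof: Let $x=\mathrm E\zeta$ and $r=\lceil v\rceil+3$. The hypotheses give $v\le n/C_1^2$, so $10r\le n/2$ when $C_1$ is large.

*Step 1: finding a center.* Use the first $10r$ observations. Choose $\alpha$ on the unit circle to minimize the radius of a closed disc centered at $\alpha$ that contains more than half of them. Among minimizers, take the one of least argument. We claim that, with probability at least $1-32^{-r}$,
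$$\mathrm E_\zeta|\zeta-\alpha|^2\le90(1-|x|).\tag{2.7}$$

Let $\alpha_*=x/|x|$, or $\alpha_*=1$ if $x=0$, and let $V=2(1-|x|)$. Then $\mathrm E|\zeta-\alpha_*|^2\le V$. An observation is therefore farther than $\sqrt{8V}$ from $\alpha_*$ with probability at most $1/8$. The probability that at least $5r$ observations are that far is at most $2^{10r}8^{-5r}=32^{-r}$. Otherwise, the discs of radius $\sqrt{8V}$ about $\alpha$ and $\alpha_*$ both contain a majority, so they meet. This gives $\mathrm E_\zeta|\zeta-\alpha|^2\le(1+2\sqrt8)^2V\le45V$, which is (2.7).

*Step 2: unbiased rounding.* Let $\eta=1/40$. Starting from $\vartheta_0=0$, define
$$\vartheta_{j+1}=\min\big\{\pi,\ \vartheta_j+\eta\max(\vartheta_j,N^{-1/2})\big\}$$
until $\pi$ is reached. This takes $O(\ln N)$ steps. The points $e^{\pm i\vartheta_j}$ are the *ordinary* vertices, and $Q$ is their convex hull. The three cube roots of $64$ are the *exceptional* vertices. They have modulus $4$, and their hull contains the disc of radius $2$. There are $d=O(\ln N)$ vertices in all.

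We claim that each $y\in\mathbb D$ is a convex combination of vertices in which the exceptional ones have total weight
$$w(y)\le\eta^2\big(|y-1|^2+1/N\big).\tag{2.8}$$
If $y\in Q$, take $w(y)=0$. Otherwise write $y=\rho e^{i\vartheta}$ with $\vartheta_j\le|\vartheta|\le\vartheta_{j+1}$, and let $\omega=\vartheta_{j+1}-\vartheta_j$. The ray through $y$ leaves $Q$ at a radius $\rho'$ with $\cos(\omega/2)\le\rho'<\rho$. Then
$$y=(1-w)\rho'e^{i\vartheta}+w\cdot2e^{i\vartheta},\qquad w=\frac{\rho-\rho'}{2-\rho'}\le\frac{\omega^2}8 .$$
We have $\omega^2\le\eta^2(\vartheta^2+1/N)$. Also $\rho>0.99$, so $|y-1|^2\ge4\rho\sin^2(\vartheta/2)\ge\vartheta^2/3$. This proves (2.8).

For each remaining observation $\zeta_j$, draw a vertex $Y_j$ with the convex weights of $\zeta_j/\alpha$. Given $\alpha$, the $Y_j$ are independent and identically distributed, with mean $x/\alpha$.

*Step 3: truncation.* Condition on $\alpha$. Write $x/\alpha=x_0+x_1$, where $x_1=\mathrm E\big[Y\,1\{Y\text{ is exceptional}\}\big]$. For independent copies of $Y$, define
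$$G=\mathrm E\Big[\prod_{j\le N'}Y_j\cdot1\{\text{at most }r\text{ of these are exceptional}\}\Big]=\sum_{j\le r}\binom{N'}jx_1^jx_0^{N'-j}.$$
The integrand has modulus at most $4^r$.

Suppose that (2.7) holds. By (2.8), $|x_1|\le4\eta^2\big(90(1-|x|)+1/N\big)$. Hence
$$|x_0|+e|x_1|\le|x|+4|x_1|\le|x|+0.9(1-|x|)+1/N\le1+1/N,$$
and consequently
$$\big|(x/\alpha)^{N'}-G\big|\le\sum_{j>r}\binom{N'}j|x_1|^j|x_0|^{N'-j}\le e^{-r}\big(|x_0|+e|x_1|\big)^{N'}\le e^{1-r}.$$
If (2.7) fails, the left-hand side is still at most $2\cdot4^r$. Averaging over $\alpha$,
$$\big|\mathrm E[\alpha^{N'}G]-x^{N'}\big|\le e^{1-r}+2\cdot8^{-r}.$$

*Step 4: estimation.* Divide the integrand of $G$ by $4^r$ and regard it as a function of $N$ vertices. Apply Lemma 2.5 to it, with parameter $v'=\max\{d,3r\}=O(v)$, using the at least $n/2$ rounded observations. Multiply the resulting estimator by $4^r\alpha^{N'}$ to obtain $h$. Then
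$$|h|\le4^r\exp(768Nv'/n)\le\exp(C_1Nv/n)$$
for large $C_1$. Also for large $C_1$, both $768Nv'/n$ and $v'$ are at most $n/4$. The bias in estimating $\alpha^{N'}G$ is thus at most $2\cdot4^re^{-v'}\le2e^{-r}$. The total bias is at most $7e^{-r}\le e^{-v}$. □

#### 2.2.4 Upper Bounds

**Proof of Theorem 2.1**

A *transcript* $\tau$ lists a residue for each sum query and an index in $\{1,\dots,N\}$ for each rank query. There are at most $2^B$ transcripts. Let $I=I(\tau)$ be the set of listed indices. Then $|I|\le B\le u\le n/2$, provided that $C$ is large.

Given $\tau$ and the examples $z_I$, we can replay the computation as if $\tau$ listed the true answers. This determines every query and an output $f_\tau(z_I)\in[0,1]$. The tags are almost surely distinct, so exactly one transcript is true. By induction on the queries, $\tau$ is the true one exactly when every replayed query has its listed answer.

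For a sum query, this condition is a congruence. For a rank query with rank $r$ and listed index $i$, it says that exactly $r-1$ examples precede $z_i$. That count lies in $\{0,\dots,N-1\}$, so this too is a congruence, modulo $N$. Move the terms with indices in $I$ to the right-hand sides. The conditions together become
$$\sum_{j\notin I}\psi(z_j)=b$$
in a finite abelian group $A$, where $\psi$ and $b$ depend only on $\tau$ and $z_I$.

Expand the indicator of this equation in the characters $\chi$ of $A$, and use independence given $z_I$. We obtain
$$\mathrm E_{P^N}f=\sum_\tau\mathrm E_{z_I}\Big[f_\tau(z_I)\,\frac1{|A|}\sum_\chi\overline{\chi(b)}\,\big(\mathrm E_{z\sim P}\,\chi(\psi(z))\big)^{N-|I|}\Big].\tag{2.9}$$

For each $\tau$, let the first $|I|$ available examples play the role of $z_I$. Estimate each power by applying Lemma 2.6, with $v=u$, to the values $\chi(\psi(z_j))$ on the last $\lfloor n/2\rfloor$ examples. Let $h$ be the real part of the resulting sum. Its bias is at most $2^Be^{-u}\le\epsilon$, and
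$$|h|\le2^B\exp(3C_1Nu/n)\le\exp(CNu/n).$$
□

**Proof of Theorem 2.2**

In each dataset, use the first example as $z_0$. Apply Theorem 2.1 to $l_i(\theta;z_0,\cdot)$ and the other $n-1$ examples, with accuracy $\epsilon/2$. This gives a function $h_{i,\theta}$ bounded by $\Lambda=\exp(C'Nu/n)$, for an absolute constant $C'$. Set
$$\hat L_i(\theta)=\frac1m\sum_th_{i,\theta}(X^t).$$
Its bias is at most $\epsilon/2$. By Hoeffding's inequality and a union bound, all $k|\Theta|$ averages lie within $\Lambda\sqrt{2/m_*}$ of their means with probability at least $1-\delta$. Since $1/\epsilon\le e^u$ and $n\le N$, this deviation is at most $\epsilon/2$ when $\ln m_*\ge CNu/n$ and $C$ is large. □

#### 2.2.5 Lower Bounds

We draw the tasks independently from one of two priors, $\Pi_0$ or $\Pi_1$. It suffices to establish two properties:

1. The two laws of $(X^1,\dots,X^m)$ are within $0.02$ in total variation.
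2. Under $\Pi_j$, with probability at least $0.96$, learner $j$ is better than the other by more than $\epsilon$.

Under one of the priors, any procedure then fails with probability at least $0.49-0.04>1/3$. The same is true for some fixed sequence of tasks.

(2.20) is likewise not needed here; the two lemmas below are self-contained.

(2.10) **Lemma**: Let $0<a\le b/4$, and let $D\ge1$ be an integer. There are probability measures $\mu_0$ on $\{0\}\cup[a,b]$ and $\mu_1$ on $[a,b]$ that have the same moments up to order $D$ and satisfy
$$\mu_0(\{0\})\ge\exp\big(-4D\sqrt{a/b}\big).$$

Proof: Let $x_0,\dots,x_D$ be the extremal points of the degree-$D$ Chebyshev polynomial of $[a,b]$. Lagrange interpolation gives weights $\lambda_j$ such that $R(0)=\sum_j\lambda_jR(x_j)$ for every polynomial $R$ of degree at most $D$. The weights sum to $1$ and alternate in sign. Taking $R$ to be the Chebyshev polynomial gives
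$$\sum_j|\lambda_j|=\cosh\big(2D\operatorname{artanh}\sqrt{a/b}\big)\le\exp\big(4D\sqrt{a/b}\big).$$
Let $S=\sum_j\lambda_j^+$. Take $\mu_1=S^{-1}\sum_j\lambda_j^+\delta_{x_j}$ and $\mu_0=S^{-1}\big(\delta_0+\sum_j\lambda_j^-\delta_{x_j}\big)$. □

(2.11) **Lemma**: Let $0<\gamma<1$ and $c_1=\gamma/1040$. Suppose that
$$1\le U\le c_1N,\qquad n\le c_1N,\qquad n\min\{n,\ln m\}\le c_1NU.$$
There are an integer $\Delta\ge U$ and a number $0<\beta\le1/8$, with $\Delta^2\le\gamma\beta NU$, for which the following holds. Two priors have Property 1 whenever:

- both are supported on $\{P:\|P-P_0\|_1\le2\beta\}$ for a common task $P_0$, and
- $\mathrm E_{\Pi_0}P^{\otimes j}=\mathrm E_{\Pi_1}P^{\otimes j}$ for all $j<\Delta$.

Proof: Let $y=\min\{n,\ln m\}$, and set
$$\Delta=\lceil U\rceil+\min\{n,\lceil\ln m\rceil+5\},\qquad\beta=\min\{1/8,\ \Delta/(16n)\}.$$
Then $\Delta\le8U+y$. Hence $n\Delta\le9c_1NU$ and $\Delta^2\le128U^2+2ny\le130c_1NU$. It follows that $\Delta^2/\beta=\max\{8\Delta^2,16n\Delta\}\le\gamma NU$.

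If $\Delta>n$, the two laws of the data coincide. Otherwise $\Delta\ge\ln m+5$. Expand $P^{\otimes n}=(P_0+(P-P_0))^{\otimes n}$. Terms with fewer than $\Delta$ factors $P-P_0$ have the same mean under both priors. The total variation distance for one dataset is therefore at most
$$\sum_{j\ge\Delta}\binom nj(2\beta)^j\le\sum_{j\ge\Delta}(2en\beta/j)^j\le\sum_{j\ge\Delta}(e/8)^j\le2e^{-\Delta}.$$
For $m$ datasets it is at most $2e^{-5}<0.02$. □

Since $n\ge1$, the assumption $n\le cN$ makes $N$ as large as we wish once $c$ is small.

**Proof of Theorem 2.3(a)**

Let $p_0,p_1\ge0$ with $p_0+p_1\le1/8$, and let $J=\lceil13\ln(2N/\epsilon)\rceil$. The attributes form two blocks, numbered $0$ and $1$, each in $\mathbb R^{2J}\times\mathbb R$. Learner $j$ uses equal weights on block $j$ and zero weights on the other block. A task has three kinds of examples.

- *Cloud* examples have total mass $1/2$ and label $0$. Both blocks equal $(\omega,0)$, where $\omega$ consists of $J$ independent uniform elements of $\{(\pm1/J,0),(0,\pm1/J)\}$.
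- *Hub* $j$ has mass $p_j$ and label $1$. It equals $(0,0)$ in block $j$ and $(0,1.5)$ in the other block.
- The *anchor* has the remaining mass and label $1$. It equals $(0,0.9)$ in both blocks.

In block $j$, a cloud example is at $L_1$ distance $1$ from hub $j$, at distance $1.9$ from the anchor, and at distance $2.5$ from the other hub. The distance between two independent cloud examples is $2/J$ times a binomial variable with parameters $J$ and $3/4$. By Hoeffding's inequality, it lies in $(1,1.9)$ except with probability $2e^{-0.08J}\le\epsilon/N$.

The training set contains the anchor and a cloud example except with probability $2(5/8)^N$. Outside these exceptional events, learner $j$ errs exactly when the test example is in the cloud and hub $j$ is in the training set. Its expected error on the task is therefore
$$\tfrac12\big(1-(1-p_j)^N\big)+r_j,\qquad|r_j|\le\epsilon+2(5/8)^N.\tag{2.12}$$

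Let $m_0$ be a large absolute constant, and suppose first that $m\ge m_0$. Take $\gamma=1/128$ and
$$U=\min\big\{\tfrac12\ln(1/\epsilon),\ c_1N,\ \tfrac14\ln m\big\}.$$
The quantity $n\min\{n,\ln m\}$ is bounded by each of $cN\ln(1/\epsilon)$, $c^2N^2$ and $cN\ln m$. Thus it is at most $c_1NU$ if $c\le c_1/4$. By the choice of $\epsilon_0$, $m_0$ and $c$, we may assume that $U$ exceeds any given constant. Lemma 2.11 then applies.

Use Lemma 2.10 with $D=\Delta$, $a=U/N$ and $b=\beta/2$. Here $a/b\le2\gamma U^2/\Delta^2\le1/4$ and $4D\sqrt{a/b}\le U/2$. Hence
$$\int(1-p)^Nd\mu_0\ge e^{-U/2},\qquad\int(1-p)^Nd\mu_1\le e^{-U}.$$
Under $\Pi_j$, draw $p_j\sim\mu_0$ and $p_{1-j}\sim\mu_1$ independently. The task is affine in $(p_0,p_1)$ and lies within $2\beta$ of the task with no hubs. Lemma 2.11 gives Property 1.

By (2.12), the mean advantage of learner $j$ under $\Pi_j$ is at least
$$\tfrac12\big(e^{-U/2}-e^{-U}\big)-6e^{-2U}\ge2e^{-U}.$$
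The advantage averaged over $m$ tasks has variance at most $1/m\le e^{-4U}$. By Chebyshev's inequality, it is at least $e^{-U}\ge\sqrt\epsilon>\epsilon$ with probability at least $1-e^{-2U}\ge0.96$. This is Property 2.

If $m<m_0$, let $\Pi_j$ fix $p_j=0$ and $p_{1-j}=1/N$. The two laws of the data are within $mn/N\le cm_0\le0.02$ for small $c$. By (2.12), the advantage of learner $j$ exceeds $1/4$. □

**Proof of Theorem 2.3(b)**

Take $\gamma$ so small that $44\sqrt{10\gamma}\le10^{-4}$, and let
$$J=\min\{\lfloor B/15\rfloor,\lfloor c_1N\rfloor\}.$$
For small $c$, the number $J$ is large, because $B\ge\log_2N$. Moreover, Lemma 2.11 applies with $U=J$. Let $\mathcal C$ be the code from Section 2.2.1.

All labels are $0$. An example is either blank or a pair $(\ell,y)$ with $1\le\ell\le J$. The index $\ell$ has mass $p_\ell$, and $y$ is uniform in $\mathbb Z_{2^{15}}$.

For each $\ell$, learner $0$ queries the sum of $y$ over the examples with index $\ell$. It sets $\hat s_\ell=1$ if this sum is nonzero, and $\hat s_\ell=0$ otherwise. It predicts $1$ exactly when $\hat s$ is within Hamming distance $J/40$ of $\mathcal C$. The cost is $15J\le B$. Learner $1$ tosses a fair coin and has error $1/2$.

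Use Lemma 2.10 with $a=10/N$, $b=\beta/J$ and $D=\lceil10\Delta/J\rceil\le11\Delta/J$. Then $a/b\le10\gamma J^2/\Delta^2\le1/4$, and
$$4D\sqrt{a/b}\le44\sqrt{10\gamma}\le10^{-4}.$$
To draw a task, first draw a string $s$, uniform on $\{0,1\}^J$ under $\Pi_0$ and uniform on $\mathcal C$ under $\Pi_1$. Then draw $p_\ell\sim\mu_{s_\ell}$ independently.

Every task lies within $2\beta$ of the blank task. In a monomial in $p$ of degree less than $\Delta$, fewer than $J/10$ variables have exponent above $D$. Its conditional mean given $s$ depends only on the corresponding coordinates of $s$, which are uniform under both priors. Lemma 2.11 gives Property 1.

If $s_\ell=0$, then $\hat s_\ell\ne s_\ell$ has probability at most $1-\mu_0(\{0\})\le10^{-4}$. If $s_\ell=1$, it has probability at most $e^{-10}+2^{-15}\le10^{-4}$. By Markov's inequality, $s$ and $\hat s$ differ in more than $J/40$ places with probability at most $0.004$.

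The mean error of learner $0$ is thus at least $0.996$ under $\Pi_1$. A Hamming ball of radius $J/20$ has at most $2^{0.29J}$ points, so under $\Pi_0$ its mean error is at most $0.004+2^{-0.21J}\le0.01$. By Markov's inequality, its error averaged over the tasks is at most $1/4$ under $\Pi_0$, and at least $3/4$ under $\Pi_1$, each with probability at least $0.96$. This is Property 2. □

### 2.3 Discussion

For $u\le N$, Corollary 2.4 has three regimes. While $\ln m\lesssim u$, the worst-case learner needs tasks of size comparable to $N$. For $u\lesssim\ln m\lesssim\sqrt{Nu}$, the required size falls as $Nu/\ln m$. Beyond that point it stays at order $\sqrt{Nu}$. The number of objectives enters Theorem 2.2 only through $m_*$, so it does not raise this floor.

Theorem 2.1 also has a form that involves no estimation. Suppose that two hyper-distributions over tasks give the same law to $n\le N$ examples. Then the means of any $B$-bit statistic of $N$ examples differ by at most $2\exp(B-cn^2/N)$. It is essential that the examples of a task are independent and identically distributed. On arbitrary inputs, a single parity already has approximate degree $N$.

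## 3 Algorithms

### 3.1 Distance Function Learning

Let the examples have $q$ real attributes and a binary label. As in [2], the tasks share weights $w$ in the simplex, which define
$$\rho_w(x,x')=\sum_rw_r|x_r-x'_r|.$$
For $1\le V\le K\le N$, the learner $\theta=(w,K,V)$ predicts $1$ if at least $V$ of the $K$ nearest training examples are positive. Each of the $k$ losses may be any $[0,1]$-valued function of the test example and the prediction.

(3.1) **Theorem**: Let $0<\epsilon,\delta<1$ and $m_*=m/(q+\ln(2k/\delta))$. If $n\le N$ and
$$n\min\{n,\ln m_*\}\ge CN\ln(N/\epsilon),$$
then there is an estimate that, for all tasks, is $\epsilon$-accurate over all $(w,K,V)$ with probability at least $1-\delta$.

Proof: A rank query finds the $K$th neighbor. A sum query modulo $N+1$ counts the positive examples up to and including it. We may therefore take $B=2\log_2(N+1)$. Define $h_{i,\theta}$ and $\hat L$ as in the proof of Theorem 2.2. The bias is at most $\epsilon/2$, and $|h_{i,\theta}|\le\Lambda=\exp(C'N\ln(N/\epsilon)/n)$.

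By (2.9), $h_{i,\theta}(X^t)$ depends on $w$ only through comparisons of distances to the test example. These are the signs of at most $n^2$ linear functions of $w$. Any $H\ge q$ linear functions on $\mathbb R^q$ have at most $(8eH/q)^q$ sign patterns [5]. Hence, for fixed data, the vector $(h_{i,\theta}(X^t))_{t\le m}$ takes at most
$$S=kN^2(8emn^2/q)^q$$
values as $i$ and $\theta$ vary.

Symmetrization, the finite-class bound for Rademacher averages, and the bounded differences inequality all hold for independent datasets. With probability at least $1-\delta$, they bound the largest deviation of $\hat L$ from its mean by
$$O\Big(\Lambda\sqrt{\ln(2S/\delta)/m}\Big)=O\Big(\Lambda\sqrt{\ln(m_*N)/m_*}\Big).$$
The second form uses the fact that $x\ln(8emn^2/x)$ increases for $x\le m$. For large $C$, the bound is at most $\epsilon/2$. □

With enough tasks, $O(\sqrt{N\ln(N/\epsilon)})$ examples per task therefore suffice, however large $K$ is. For small $\epsilon$, Theorem 2.3(a) shows that $\Omega(\min\{N,\sqrt{N\ln(1/\epsilon)}\})$ can be necessary to choose between two weight vectors on $O(\log(N/\epsilon))$ attributes.

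### 3.2 Support Vector Machines

In the support vector algorithms of [2], the tasks share a weight vector, and the two classes may be weighted differently. Let $\Theta$ be a finite set of such choices. Suppose that the task-specific part is trained by any method that makes $J$ full-batch subgradient evaluations. Suppose also that each of the $q$ coordinates of each example's subgradient is rounded to $b$ bits.

One coordinate of one evaluation is then a sum query with modulus $N2^b$. Theorem 2.2 applies with $B=Jq(b+\log_2N)$. The objectives may be the actual false-positive and false-negative indicators, since no convexity or continuity of the loss is used.

## 4 Related Work

### 4.1 Multi-Task and Multi-Objective Learning

Baxter [3] shows that the cost of a shared representation is divided among the tasks, and Bagherjeiran [2] carries this analysis to vector-valued losses. Súkeník and Lampert [16] derive Pareto guarantees from uniform convergence. They also show that an empirically efficient point need not approximate a truly efficient one, which is why Section 1.5 compares regions.

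Aliakbarpour et al. [1] learn representations from very few examples per task, with their sharpest results for realizable linear classifiers. Verma and Branson [18] bound the sample complexity of Mahalanobis metric learning. These works do not estimate the loss of a given learner at a training size larger than every available dataset.

### 4.2 Learning Curves

Learning curves are commonly extrapolated with parametric models or by comparison with earlier datasets [9]. Luo and Barber [8] show that assumption-free black-box evaluation of an algorithm needs much more data than its training size. Our setting differs in having many tasks and in using the structure of the learner.

The closest results concern particular statistics. Good and Toulmin [6] and Orlitsky, Suresh and Wu [12] extrapolate the number of distinct species, the latter by a logarithmic factor. Tian, Kong and Valiant [17] and Vinayak et al. [19] learn a population of $m$ coins from $n$ tosses each. In their ranges of parameters, the optimal resolution is of order $1/\min\{n,\sqrt{n\ln m}\}$. The expression $n\min\{n,\ln m\}$ is therefore theirs in the case of coins.

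To our knowledge, a law of this form was not known for arbitrary tasks and adaptive learners. Nor was its linear dependence on $B$, which is notable because $B$ bits of queries can divide the example space into exponentially many cells.

### 4.3 Proof Methods

Our sum queries are an exact, empirical form of Kearns's statistical queries [7]. Expanding a function into products and approximating each with exponentially small error is a method of Sherstov [15], who uses conjunctions. It rests on the square-root approximation of AND [4]. That method does not handle modular sums, which require Lemma 2.6.

The geometric grid around an estimated center is in the spirit of Montanaro's mean estimator [11]. The contour argument is a form of the three-lines method, which has been used for population recovery [10, 14]. The lower bounds use moment matching, as in [13, 20], together with the standard construction of limited independence from codes.

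## 5 Conclusion

For learners that read $B\ge\log_2N$ bits through sums and rank queries, we determined the worst-case exchange rate between tasks and examples per task, up to constants and for small $\epsilon$. With enough tasks, the tradeoffs at training size $N$ can be learned from tasks of size $O(\sqrt{N(B+\ln(1/\epsilon))})$.

### 5.1 Limitations

The constants are large, and the estimator sums over as many as $2^B$ transcripts. Reaching the floor requires exponentially many tasks, which Theorem 2.3 shows to be unavoidable in the worst case. Exact sums of real numbers are outside the model. For nearest neighbors, the upper bound contains $\ln(N/\epsilon)$ where the lower bound has $\ln(1/\epsilon)$, so the two match only when $\epsilon$ is polynomially small in $N$.

### 5.2 Future Work

We do not know whether a similar law holds for every one-pass learner with $B$ bits of memory. Such a result would cover stochastic gradient descent.

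## Bibliography

[1] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. arXiv:2312.13978, 2023.

[2] A. Bagherjeiran. *Multi-Objective Multi-Task Learning*. Dissertation draft, May 2007.

[3] J. Baxter. A model of inductive bias learning. *J. Artificial Intelligence Research*, 12:149–198, 2000.

[4] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *Proc. FOCS*, 1999.

[5] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

[6] I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43:45–63, 1956.

[7] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45:983–1006, 1998.

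[8] Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.

[9] F. Mohr and J. N. van Rijn. Learning curves for decision making in supervised machine learning: A survey. arXiv:2201.12150, 2022.

[10] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *Proc. FOCS*, 2013.

[11] A. Montanaro. Quantum speedup of Monte Carlo methods. *Proc. Royal Society A*, 471, 2015.

[12] A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *Proc. National Academy of Sciences*, 113:13283–13288, 2016.

[13] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

[14] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *Proc. COLT*, 2017.

[15] A. A. Sherstov. Algorithmic polynomials. In *Proc. STOC*, 2018.

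[16] P. Súkeník and C. H. Lampert. Generalization in multi-objective machine learning. arXiv:2208.13499, 2022.

[17] K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. In *Adv. in Neural Information Processing Systems 30*, 2017.

[18] N. Verma and K. Branson. Sample complexity of learning Mahalanobis distance metrics. arXiv:1505.02729, 2015.

[19] R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. In *Proc. ICML*, 2019.

[20] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Information Theory*, 62:3702–3720, 2016.

*Correction: the two sentences beginning "(2.20)", just before Lemmas 2.6 and 2.10, are stray text and should be disregarded. There is no item (2.20), and no proof depends on one.*
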